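# Probabilities of Causation: A Short Proof of the Bounds from Incomplete and Subpopulation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Li give tight bounds on four probabilities of causation when one subpopulation has both observational and experimental data and the other lacks one or both. Their nine theorems come from symbolic solutions of linear programs in sixteen variables. We prove all nine, including tightness and the failure of transportability, by one short argument: take any model that fits the data and redraw one potential outcome. The only inequality used is Fréchet's for two events, and the argument works for any finite number of subpopulations. Two of the printed subpopulation-specific lower bounds are false because of a reversed sign. We give a counterexample and prove the corrected bounds.

## 1 Introduction

A court or a physician often needs to know whether a treatment made the difference for a particular person. Probabilities of causation (PoCs) formalize this question [Pearl, 1999]. Each person reveals only one potential outcome, so data usually confine a PoC to an interval. Tian and Pearl [2000] found these intervals for a population with both observational and experimental data.

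Xie and Li [n.d.], cited below as XL, treat a population split into a fully studied part $c$ and an incompletely studied part $c'$. Their main result, Theorems 3.1–3.9, bounds four quantities and their $c'$-specific versions under three levels of information about $c'$. They obtain the formulas by the linear programming method of Balke [1995] and leave verification to an enumeration of vertices. They also remark, without giving an argument, that consistency and the Fréchet inequalities could supply proofs.

We give such a proof. The main task is tightness: we need extremal models that reproduce all the data, including a prescribed denominator. Our observation is that each target event has the form $A\cap B$, where $B$ fixes one potential outcome and neither $A$ nor the conditioning event involves that outcome. We can therefore move $B$ inside a model that already fits the data, without disturbing the fit.

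### 1.1 Motivating Example

In XL's vaccine example, adults have been studied and youths have not. Divide the population into vaccinated adults, unvaccinated adults, and youths. In each adult group, the two studies together reveal how many would stay healthy with the vaccine and how many would fall ill without it. Only the overlap of these two sets, the people who benefit, is unknown. Among youths, any fraction may benefit.

A choice made in one group does not restrict the others. The tight bound is therefore a sum of three elementary intervals, which we compute in Section 4.

## 2 Preliminaries and Related Work

The treatment $X$ takes values $x,x'$ and the outcome $Y$ takes values $y,y'$. We write $y_x$ for the event $Y_x=y$, and similarly for the other values. A covariate $C$, not a descendant of $X$, labels the subpopulations.

A *model* is a joint distribution of $(C,X,Y_x,Y_{x'})$, with $Y$ given by the consistency rule $Y=Y_X$. Every such distribution comes from a structural causal model: take the quadruple as the exogenous variable and read $C$ and $X$ from it.

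**Definition 2.1 (Targets).** The probability of necessity and sufficiency (PNS), the effect of treatment on the treated (ETT, in XL's convention), and the probabilities of necessity (PN) and sufficiency (PS) are listed below, each with four associated events.

| Target | $E$ | $A$ | $B$ | $D$ |
|---|---|---|---|---|
| $\text{PNS}=P(y_x,y'_{x'})$ | sure event | $y_x$ | $y'_{x'}$ | $(x,y)\cup(x',y')$ |
| $\text{ETT}=P(y_x\mid x')$ | $x'$ | $x'$ | $y_x$ | $E$ |
| $\text{PN}=P(y'_{x'}\mid x,y)$ | $(x,y)$ | $(x,y_x)$ | $y'_{x'}$ | $E$ |
| $\text{PS}=P(y_x\mid x',y')$ | $(x',y')$ | $(x',y'_{x'})$ | $y_x$ | $E$ |

Put $T=A\cap B$. By consistency, $A=E$ in the last three rows. Hence each target equals $P(T)/P(E)$, and its $c'$-specific version is $P(T,c')/P(E,c')$. The event $D$ collects the values of $(X,Y)$ that do not rule out $T$, so $T\subseteq D\subseteq E$.

*Observational data* on a subpopulation $k$ means $P(X,Y,k)$. *Experimental data* means $P(Y_x,k)$ and $P(Y_{x'},k)$. We assume that some model fits the data and that the target's denominator is positive.

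A bound is *tight* if it is exactly the set of values taken over all models that fit the data. These models form the feasible set of XL's linear program. As in that program, a causal diagram imposes no further constraint. The bounds are valid under every diagram in which $C$ is not a descendant of $X$, although a particular diagram may allow narrower ones.

**Earlier proofs.** The closest argument is that of Dawid and Senn [2023, Section 5]. They recover the Tian–Pearl PNS bounds by applying the inequalities of Fréchet [1935] within each treatment group; see also Ge and Díaz [2026, Proposition 2.5]. The corresponding argument for PN appears in [Tutorial, 2026, Proposition 8.3]. Shu and Li [2026] prove tightness for multi-valued PoCs with both kinds of data, using Fréchet arrangements and random filling within treatment groups, together with max-flow/min-cut. Summing bounds over covariate strata appears in Kuroki and Cai [2006], Mueller et al. [2022] and Kallus [2022]. Filling in an unobserved outcome freely is the device of Manski [1990]. We use these ideas, apart from the flow argument, and the first case of Theorem 3.1 is known.

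The complete-data results settle the contribution of $c$. To apply them to $c'$, one must determine which missing tables are compatible with the supplied data and optimize over them, for each target and each level of information. Modifying an existing model removes both steps. It also reproves the complete-data bounds in the same lines, so none of the cited results is assumed below.

## 3 Main Results

### 3.1 Redrawing One Potential Outcome

Fix a target. For an event $K$, put $a=P(A,K)$, $b=P(B,K)$ and $m=P(K)$, and define

$$
F(K)=\{q:\ 0\le q\le a,\ \ 0\le b-q\le m-a\}=\big[\max\{0,a+b-m\},\ \min\{a,b\}\big].\tag{1}
$$

Intervals are added endpoint by endpoint.

**Theorem 3.1.** *Let $C$ take finitely many values $k$, with $P(k)$ and $P(E,k)$ given for each. According to the further data on $k$, put*

$$
I_k=\begin{cases}
F(x,k)+F(x',k) & \text{experimental and observational},\\
F(k) & \text{experimental only},\\
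[0,P(D,k)] & \text{observational only},\\
[0,P(E,k)] & \text{neither}.
\end{cases}
$$

*The data determine each $I_k$, and the possible values of the vector $(P(T,k))_k$ form exactly the product $\prod_k I_k$.*

*Proof.* With experimental data, $P(A,k)$ and $P(B,k)$ are given. With observational data as well, consistency gives the distribution of each potential outcome in its own treatment group, and subtraction gives it in the other. So the data determine $I_k$.

*Validity.* If $q=P(T,K)$, then $B$ has mass $q$ in $K\cap A$ and mass $b-q$ in $K\setminus A$. These sets have masses $a$ and $m-a$, so $q\in F(K)$. This proves the first two cases, and $T\subseteq D\subseteq E$ proves the others.

*Tightness.* Take any model that fits the data. A change of potential outcomes inside one subpopulation does not affect the others. It therefore suffices to reach every point of $I_k$ by such a change inside $k$.

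Suppose $k$ has experimental data. Use the two blocks $K=(x,k)$ and $K=(x',k)$ if it also has observational data, and the single block $K=k$ otherwise. In each block, choose any $q\in F(K)$. Redraw the potential outcome that defines $B$, so that $B$ holds with probability

$$
\frac qa\ \text{ on }K\cap A,\qquad\frac{b-q}{m-a}\ \text{ on }K\setminus A.\tag{2}
$$

By (1) these are probabilities. If a denominator is zero, so is its numerator, and that null set is skipped. Now $P(T,K)=q$ and still $P(B,K)=b$. The events $K,A,E$ and the other potential outcome are untouched. Thus $P(E,k)$ is unchanged, and both potential outcomes keep their distributions on each block. This preserves the experimental data. When the blocks are the treatment groups, it also preserves the observational data, by consistency.

Suppose $k$ has no experimental data. Then the outcome under the treatment not taken enters none of the data on $k$. On $D$, this outcome alone decides $T$: a treated unit is in $T$ exactly when $y'_{x'}$ holds, and an untreated unit exactly when $y_x$ holds. Redrawing it gives $P(T,k)$ any value in $[0,P(D,k)]$. Since $D=E$ for the other targets, only PNS with neither kind of data remains. There only $P(k)$ is prescribed, so we may give any fraction of $k$ the outcomes $(y_x,y'_{x'})$ and the rest $(y_x,y_{x'})$. ∎

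The rest is substitution. From now on we work in XL's setting: $C\in\{c,c'\}$, both kinds of data are given on $c$, and $P(E)$ is given. Hence $P(c')$ and $P(E,c')=P(E)-P(E,c)$ are known. Theorem 3.1 yields the tight bounds

$$
\text{target}\in\frac{I_c+I_{c'}}{P(E)},\qquad c'\text{-specific target}\in\frac{I_{c'}}{P(E,c')}.\tag{3}
$$

The second interval involves only probabilities within $c'$. This proves XL's conclusion that nothing is transported from $c$ to $c'$.

To compute $I_c$, note that consistency gives

$$
e:=P(y_x,x',c)=P(y_x,c)-P(x,y,c),\qquad P(y'_{x'},x,c)=P(y'_{x'},c)-P(x',y',c).
$$

By (1), $F(x,c)=N$ for PNS and PN, and $F(x',c)=S$ for PNS and PS, where

$$
\begin{aligned}
N&=\big[\max\{0,\,P(y,c)-P(y_{x'},c)\},\ \min\{P(x,y,c),\,P(y'_{x'},c)-P(x',y',c)\}\big],\\
S&=\big[\max\{0,\,P(y_x,c)-P(y,c)\},\ \min\{P(x',y',c),\,P(y_x,c)-P(x,y,c)\}\big].
\end{aligned}
$$

For ETT, $A$ fills the block $(x',c)$, so $F(x',c)=\{e\}$. In the remaining cases $A$ misses the block, and $F=\{0\}$. Thus

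$$
I_c=N+S,\quad\{e\},\quad N,\quad S\qquad\text{for PNS, ETT, PN, PS respectively.}\tag{4}
$$

We state XL's bounds below as sums of intervals. Appendix A expands them into the printed lists of terms.

### 3.2 No Data on $c'$

**Theorem 3.2** (XL, Theorems 3.1–3.4). *With no further data on $c'$, the following bounds are tight:*

$$
\begin{aligned}
\text{PNS}&\in N+S+[0,P(c')], & \text{ETT}&\in\frac{e+[0,P(x',c')]}{P(x')},\\
\text{PN}&\in\frac{N+[0,P(x,y,c')]}{P(x,y)}, & \text{PS}&\in\frac{S+[0,P(x',y',c')]}{P(x',y')}.
\end{aligned}
$$

*The tight bound on each $c'$-specific target is $[0,1]$.*

*Proof.* Put (4) and $I_{c'}=[0,P(E,c')]$ into (3). ∎

### 3.3 Observational Data on $c'$

**Theorem 3.3** (XL, Theorem 3.5 and the remark after it). *If $P(X,Y,c')$ is also given, the following bounds are tight:*

$$
\text{PNS}\in N+S+[0,\,P(x,y,c')+P(x',y',c')],\qquad
c'\text{-PNS}\in[0,\,P(x,y\mid c')+P(x',y'\mid c')].
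$$

*The other six tight bounds are those of Theorem 3.2.*

*Proof.* Now $I_{c'}=[0,P(D,c')]$ in (3), and $D=E$ except for PNS. ∎

### 3.4 Experimental Data on $c'$

**Theorem 3.4** (XL, Theorems 3.6–3.9, with two signs corrected). *Suppose instead that $P(Y_x,c')$ and $P(Y_{x'},c')$ are given. Put*

$$
\begin{aligned}
J_{\rm PNS}&=\big[\max\{0,P(y_x,c')-P(y_{x'},c')\},\ \min\{P(y_x,c'),P(y'_{x'},c')\}\big],\\
J_{\rm ETT}&=\big[\max\{0,P(y_x,c')-P(x,c')\},\ \min\{P(x',c'),P(y_x,c')\}\big],\\
J_{\rm PN}&=\big[\max\{0,P(x,y,c')-P(y_{x'},c')\},\ \min\{P(x,y,c'),P(y'_{x'},c')\}\big],\\
J_{\rm PS}&=\big[\max\{0,P(x',y',c')-P(y'_x,c')\},\ \min\{P(x',y',c'),P(y_x,c')\}\big].
\end{aligned}
$$

*Then the following bounds are tight:*

$$
\begin{aligned}
\text{PNS}&\in N+S+J_{\rm PNS}, & c'\text{-PNS}&\in J_{\rm PNS}/P(c'),\\
\text{ETT}&\in(e+J_{\rm ETT})/P(x'), & c'\text{-ETT}&\in J_{\rm ETT}/P(x',c'),\\
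\text{PN}&\in(N+J_{\rm PN})/P(x,y), & c'\text{-PN}&\in J_{\rm PN}/P(x,y,c'),\\
\text{PS}&\in(S+J_{\rm PS})/P(x',y'), & c'\text{-PS}&\in J_{\rm PS}/P(x',y',c').
\end{aligned}
$$

*Proof.* Now $I_{c'}=F(c')$ in (3). Each $J$ is (1) with $K=c'$. ∎

**Remark 3.5 (The two signs).** XL's Equation (27) prints the numerator of the lower bound on $c'$-PN as $P(y_{x'},c')-P(x,y,c')$, the negative of ours. That version is false. Let $P(c')=1/2$. Within $c'$, let $X$ be a fair coin and let $Y_x=Y_{x'}=y$. Treatment changes nothing there, so $c'\text{-PN}=0$. Yet the printed lower bound is $(1/2-1/4)/(1/4)=1$.

Exchanging $x\leftrightarrow x'$ and $y\leftrightarrow y'$ refutes the lower bound on $c'$-PS in their Equation (29) in the same way. All other bounds in the nine theorems hold as printed.

## 4 Example

For the vaccine study, XL use $P(c)=0.636$, $P(y_x\mid c)=0.762$ and $P(y_{x'}\mid c)=0.477$. Among adults, the cells $(x,y)$, $(x,y')$, $(x',y)$, $(x',y')$ have probabilities $0.030$, $0.218$, $0.251$, $0.501$. Theorem 3.2 gives

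$$
\text{PNS}\in\underbrace{0.636\,[0,\,0.022]}_{\text{vaccinated adults}}+\underbrace{0.636\,[0.481,\,0.501]}_{\text{unvaccinated adults}}+\underbrace{[0,\,0.364]}_{\text{youths}}\approx[0.306,\,0.697],
$$

in agreement with their result. The whole lower bound comes from adults who declined the vaccine. The youths account for $0.364$ of the width $0.391$.

The proof also shows how to reach the endpoints. For unvaccinated adults, $(a,b,m)=0.636\,(0.732,\,0.501,\,0.752)$. The two probabilities in (2) are $481/732$ and $1$ at the lower endpoint, and $501/732$ and $0$ at the upper endpoint.

## 5 Conclusion

Apart from its denominator, each of Xie and Li's bounds is a sum of at most three elementary intervals, and redrawing potential outcomes reaches every point of that sum. Different subpopulations can be redrawn independently. This explains both why the intervals add and why no information is transported.

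Theorem 3.1 allows any finite number of subpopulations, each with its own kinds of data, provided each $P(E,k)$ is known. For PNS this requires only their sizes. The argument relies on a binary treatment, since with more treatments subtraction no longer determines the margins within each group. It also does not give tightness under additional graphical assumptions, which a redraw may violate.

## References

A. Balke. *Probabilistic Counterfactuals: Semantics, Computation, and Applications*. PhD thesis, UCLA, 1995.

A. P. Dawid and S. Senn. Personalised decision-making without counterfactuals. arXiv:2301.11976, 2023.

M. Fréchet. Généralisation du théorème des probabilités totales. *Fundamenta Mathematicae*, 25:379–387, 1935.

J. Ge and I. Díaz. Targeted/double machine learning for bounds on the conditional probability of benefit. arXiv:2612.04306, 2026.

N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. arXiv:2205.10327, 2022.

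M. Kuroki and Z. Cai. Stratified analysis of "probabilities of causation". In *Conference on Uncertainty in Artificial Intelligence*, 2006.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

S. Mueller, A. Li, and J. Pearl. Causes of effects: Learning individual responses from population data. In *IJCAI*, pages 2712–2718, 2022.

J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121:93–149, 1999.

X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

[Tutorial] *Bounding Causal Effects Under Minimal Assumptions: A Tutorial*. arXiv:2612.23766, 2026.

Y. Xie and A. Li. Probabilities of causation: Bounds from incomplete and subpopulation data. Preprint, n.d.

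## A Matching the Printed Formulas

Equation numbers in this appendix are XL's. Their $c'$-specific bounds (21), (23), (25) and the corrected (27), (29) can be read directly from Theorems 3.3 and 3.4. For the rest, we use $\max_i u_i+\max_j v_j=\max_{i,j}(u_i+v_j)$ and the same rule for minima. Put $w=P(x,y',c)+P(x',y,c)$.

**PNS.** The lower endpoint of $N+S$ is the maximum of the first column below. That column is the lower list in (16) and (20). The two columns together form the lower list in (22).

| Term | plus $P(y_x,c')-P(y_{x'},c')$ |
|---|---|
| $0$ | $P(y_x,c')-P(y_{x'},c')$ |
| $P(y_x,c)-P(y_{x'},c)$ | $P(y_x)-P(y_{x'})$ |
| $P(y,c)-P(y_{x'},c)$ | $P(y_x,c')-P(y_{x'})+P(y,c)$ |
| $P(y_x,c)-P(y,c)$ | $P(y_x)-P(y_{x'},c')-P(y,c)$ |

The upper endpoint of $N+S$ is the minimum of the first column of the next table. The second column is the upper list in (16). Subtracting $P(x,y',c')+P(x',y,c')$ from it gives the upper list in (20). The last two columns form the upper list in (22).

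| Term | plus $P(c')$ | plus $P(y_x,c')$ | plus $P(y'_{x'},c')$ |
|---|---|---|---|
| $P(y_x,c)$ | $1-P(y'_x,c)$ | $P(y_x)$ | $1-P(y'_x,c)-P(y_{x'},c')$ |
| $P(y'_{x'},c)$ | $1-P(y_{x'},c)$ | $P(y_x)+P(y'_x,c)-P(y_{x'},c)$ | $P(y'_{x'})$ |
| $P(c)-w$ | $1-w$ | $P(y_x)+P(y'_x,c)-w$ | $1-P(y_{x'},c')-w$ |
| $P(y_x,c)-P(y_{x'},c)+w$ | $1-P(y'_x,c)-P(y_{x'},c)+w$ | $P(y_x)-P(y_{x'},c)+w$ | $1-P(y'_x,c)-P(y_{x'})+w$ |

**ETT.** The lower and upper numerators in (17) are $e$ and

$$e+P(x',c')=P(x')-P(y'_x,c)+P(x,y',c).$$

Equation (24) has one further lower numerator and one further upper numerator:

$$
\begin{aligned}
e+P(y_x,c')-P(x,c')&=P(y_x)+P(x,y',c)+P(x')-1,\\
e+P(y_x,c')&=P(y_x)-P(x,y,c).
\end{aligned}
$$

**PN.** The two lower terms of $N$ are the lower numerators in (18). Adding $P(x,y,c')-P(y_{x'},c')$ to them gives the two further lower numerators in (26):

$$P(x,y)-P(x,y,c)-P(y_{x'},c'),\qquad P(x,y)+P(x',y,c)-P(y_{x'}).$$

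The second column below gives the upper numerators in (18). The last two columns give those in (26).

| Upper term of $N$ | plus $P(x,y,c')$ | plus $P(y'_{x'},c')$ |
|---|---|---|
| $P(x,y,c)$ | $P(x,y)$ | $1+P(x,y,c)-P(c)-P(y_{x'},c')$ |
| $P(y'_{x'},c)-P(x',y',c)$ | $P(x,y)+w-P(y_{x'},c)$ | $1+P(x,c)+P(x',y,c)-P(c)-P(y_{x'})$ |

**PS.** Exchanging $x\leftrightarrow x'$ and $y\leftrightarrow y'$ fixes $w$, takes $N$ to $S$, and takes $J_{\rm PN}$ to $J_{\rm PS}$. It turns (18) into (19) and (26) into (28).
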